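# The Representation Problem for Second-Order Control Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic DCL-PC of van der Hoek, Walther and Wooldridge, an agent exercises *second-order control* by handing Boolean variables to other agents and setting those she keeps. Suppose that one agent initially owns all the variables, and that their values determine one of finitely many outcomes. Each of her moves leaves a second agent with a *menu*, the set of outcomes that he can then bring about. We ask which families of sets arise as the family of all such menus, when the number of variables is finite but not prescribed. We prove that this is undecidable, already for two agents, and for every fixed number $d\ge 2$ of values per variable. In combinatorial terms, no algorithm recognises the families of colour sets of the subcubes of a coloured hypercube. The number of variables needed for $m$ outcomes outgrows every computable function of $m$. Hence the known characterisation of second-order control, which is relative to a given set of variables, has no decidable counterpart that mentions outcomes only. For three or more agents, it is likewise undecidable which sets of effectivity functions arise by reallocating the variables of one Boolean game form. Finally, we characterise the families of menus explicitly when transfer is dropped, when assignment is dropped, when the number of transfers is bounded, and when $d$ may be chosen freely.

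## 1. Introduction

Logics of strategic ability often come with a *representation theorem*, which says what distributions of power are possible. The best known is that of Pauly (2002): over finitely many outcomes, an effectivity function comes from a strategic game iff it satisfies a short list of 'playability' conditions. Van Benthem, Bezhanishvili, and Enqvist (2017) proved a similar theorem for the exact powers of two players. In both cases the conditions mention only agents and outcomes, so they can be checked before any game has been built.

These theorems concern power that stays where it is. The logic DCL-PC (van der Hoek, Walther, & Wooldridge, 2010) describes power that moves. As in its static predecessor CL-PC (van der Hoek & Wooldridge, 2005), agents own Boolean variables, but they may now pass them on. An agent thereby gains *second-order control*, that is, control over what other agents control. Van der Hoek et al. show that satisfiable formulas have models of linear size (their Lemma 7), and that satisfiability is PSPACE-complete, as for CL-PC (their Theorem 5; the upper bound proof was corrected by Balbiani, Herzig, Schwarzentruber, & Troquard, 2014). They also characterise second-order control (their Theorem 6).

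That characterisation uses a normal form which lists the allocations and valuations of a given set of variables. It tells us whether a given system has a given pattern of second-order control. It does not tell us which patterns are possible. One might hope to improve it to a theorem in the style of Pauly's, or at least to bound the number of variables that a possible pattern requires.

We show that neither improvement exists. Our contributions are as follows.

- First, in Section 4, we prove that it is undecidable which families of menus the owner of all the variables can offer to a second agent. This holds for Boolean variables, and for any other fixed finite domain with at least two values. The number of variables required has no computable bound.

- Second, in the same section, we restate this in DCL-PC. If the propositional goals in a formula are left open, it is undecidable whether they can be chosen so that the owner has second-order control over one statement and not over another. It is also undecidable whether a scheme of modal depth one has a valid instance with propositional goals.

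- Third, in Section 5, we turn to Pauly's own notion of power. For three or more agents, it is undecidable which *sets* of effectivity functions are obtained from one Boolean game form by transferring control.

- Fourth, in Section 6, we show that the first result needs all of its ingredients: transfer, assignment, iteration, and a bound on the domain. Removing any one gives a decidable representation theorem.

Section 2 states the problem, and Section 3 collects the facts from topology that we use.

## 2. The Representation Problem

### 2.1 An Informal Introduction

Suppose that agent 1 owns three variables, and that the outcome is the number of them that are true. If she gives one variable to agent 2 and makes the other two false, he can choose between the outcomes 0 and 1. His menu is $\{0,1\}$. If she gives him two and makes the third true, his menu is $\{1,2,3\}$. Altogether, the menus she can offer are the intervals of $\{0,1,2,3\}$.

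Could another rule, perhaps with many more variables, yield these menus except for $\{0,1,2\}$ and $\{1,2,3\}$? It could not. Changing one variable would change the outcome by at most one. Take a valuation with outcome 0 and a valuation with outcome 2 that differ in as few variables as possible. Give agent 2 the variables on which they differ, and set the rest to their common values. Outcome 3 is not on his menu, since on a shortest route to it he would meet a closer valuation with outcome 2. So his menu is $\{0,1,2\}$.

A representation theorem would account for all obstructions of this kind. We will see that they include the failure of a Turing machine to halt.

### 2.2 The Logic

Let $\mathbb A=\{1,\dots,n\}$ be a set of agents, with $n\ge2$, and let $\mathbb P$ be a finite set of variables. A *model* consists of an *allocation* $\xi=\langle\mathbb P_1,\dots,\mathbb P_n\rangle$, which divides $\mathbb P$ into possibly empty parts, and a *valuation* $\theta\in\{0,1\}^{\mathbb P}$. For $C\subseteq\mathbb A$, let $\mathbb P_C=\bigcup_{i\in C}\mathbb P_i$.

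The formula $\Diamond_C\varphi$ holds if $\varphi$ can be made true by changing only values of variables in $\mathbb P_C$. Its dual is $\Box_C$. The program $i\leadsto_p j$ can be executed when $i$ owns $p$; it moves $p$ to $j$ and preserves all values. Programs are combined as in dynamic logic, and $\langle\tau\rangle\varphi$ says that some execution of $\tau$ ends in a model of $\varphi$. Formulas without modalities are called *objective*. Van der Hoek et al. (2010) define first- and second-order control by

$$
\begin{aligned}
\mathit{controls}(i,\varphi)&\;\hat=\;\Diamond_i\varphi\wedge\Diamond_i\neg\varphi,\\
\mathit{CONTROLS}(i,\varphi)&\;\hat=\;\langle\mathtt{give}_i^*\rangle\Diamond_i\varphi\wedge\langle\mathtt{give}_i^*\rangle\Diamond_i\neg\varphi,
\end{aligned}
$$

where the program $\mathtt{give}_i$ passes any one variable of $i$ to any agent.

### 2.3 Game Forms and Menus

It costs little to allow more than two values. Let $d\ge2$ and $D=\{0,\dots,d-1\}$. The case of DCL-PC is $d=2$, which we call *Boolean*.

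For $\theta\in D^{\mathbb P}$ and $T\subseteq\mathbb P$, the *subcube* $Q(\theta,T)$ consists of the points that agree with $\theta$ outside $T$. The variables in $T$ are *free* in it. We write $[\theta,\eta]$ for the smallest subcube containing $\theta$ and $\eta$. Its free variables are those on which $\theta$ and $\eta$ differ.

**Definition 1** A *game form* is a map $f:D^{\mathbb P}\to O$, where $\mathbb P$ and $O$ are finite. The members of $O$ are *outcomes*. A *menu* of $f$ is the image of a subcube, and $\mathsf{Men}(f)$ is the set of all menus. A *family* is a finite non-empty set of finite non-empty sets. It is *$d$-realisable* if it equals $\mathsf{Men}(f)$ for some game form whose variables have $d$ values.

In a model $(\xi,\theta)$, the *menu of agent 2* is $f(Q(\theta,\mathbb P_2))$.

**Lemma 1** *Let $f$ be Boolean. As the model ranges over all models on $\mathbb A$ and $\mathbb P$, the menu of agent 2 ranges over $\mathsf{Men}(f)$. The same holds for the models that agent 1, starting with all the variables, can reach by $\mathtt{give}_1^*$ followed by an assignment to her remaining variables.*

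**Proof:** The menu of agent 2 is always the image of a subcube. To obtain $Q(\theta,T)$, agent 1 gives $T$ to agent 2 and sets the other variables as in $\theta$. QED

## 3. Paths, Grids and Cubes

The lemmas of this section are variants of known facts, chiefly from the discrete homotopy theory of Barcelo, Kramer, Laubenbacher, and Weaver (2001). We prove them in the form we need.

Two vertices $x,y$ of a graph are *near*, written $x\approx y$, if they are equal or adjacent. A *walk* is a sequence of vertices in which consecutive vertices are near. If the graph is the 1-skeleton of a 2-complex, we write $W\simeq W'$ when the walks $W,W'$ are homotopic with fixed endpoints.

We rely on two classical results.

- The relation $\simeq$ is generated by inserting and deleting repeated vertices, backtracks $x,y,x$, and boundaries of 2-cells. The fundamental group of the complex of a group presentation is the presented group (see Stillwell, 1993).
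- From a Turing machine $M$ one can compute a finite group presentation and a word $w$ such that $w=1$ in the group iff $M$ halts on the blank tape. This is the Novikov–Boone theorem (see Rotman, 1995, Chapter 12).

**Lemma 2** *From a Turing machine $M$ one can compute a finite 2-complex $K$ whose 1-skeleton is a simple graph, two vertices $u,v$, and two induced paths $\gamma_0,\gamma_1$ from $u$ to $v$, such that:*

1. *every 2-cell is bounded by a cycle of length three or four;*
2. *every closed walk of at most four steps is null-homotopic;*
3. *$\gamma_0\simeq\gamma_1$ iff $M$ halts.*

**Proof:** Take the presentation and the word $w$ for $M$. Add a generator $a$ and the relator $a^{-1}w$, and discard empty relators. Let the graph $B$ consist of one hexagon for each generator, the hexagons sharing only a vertex $u$. Let $v$ be opposite $u$ on the hexagon of $a$, and let $\gamma_0,\gamma_1$ be the two halves of that hexagon.

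Each relator spells a closed walk $b_0,b_1,\dots,b_L=b_0$ in $B$, with $L\ge6$. For each relator add new vertices $b'_i,b''_i$ (for $i\in\mathbb Z_L$) and $z$. Add the following 2-cells, with their edges:

$$b_i\,b_{i+1}\,b'_{i+1}\,b'_i,\qquad b'_i\,b'_{i+1}\,b''_{i+1}\,b''_i,\qquad b''_i\,b''_{i+1}\,z .$$

These cells form a disc attached along the relator. So $K$ is a subdivision of the complex of the presentation, and items 1 and 3 follow. No edge has been added between vertices of $B$, so $\gamma_0$ and $\gamma_1$ are induced.

For item 2, it suffices to consider a cycle $Z$ of length three or four. If $Z$ avoids $B$, it lies in the disc bounded by the vertices $b'_i$ of one relator, and we are done.

Suppose that $Z$ meets $B$. It contains no vertex $z$, since these have distance three from $B$. It contains no vertex $b''_i$ either: such a vertex has distance two from $B$ along a unique path, whereas $Z$ would supply two paths of length two. Now retract the outer rings of quadrilaterals onto $B$, sending $b'_i$ to $b_i$. This deforms $Z$ into a closed walk of at most four steps in $B$. That walk is null-homotopic, because $B$ has no cycle shorter than six. QED

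In Sections 3–5, $K,u,v,\gamma_0,\gamma_1$ are as in Lemma 2, and $V$ is the vertex set of $K$. We also write $\gamma_j$ for the set of vertices on that path.

**Lemma 3** *If $M$ halts, there are $N\ge2$ and $g:\{0,\dots,N\}^2\to V$ such that horizontally or vertically adjacent points have near images, and for all $s,t$,*

$$g(0,t)=u,\qquad g(N,t)=v,\qquad g(s,0)\in\gamma_0,\qquad g(s,N)\in\gamma_1 .$$

**Proof:** Consider walks from $u$ to $v$, each continued for ever by repeating $v$. Call $W,W'$ *parallel* if $W(s)\approx W'(s)$ for all $s$, and let $\sim$ be the equivalence relation this generates.

Repeating a vertex gives a parallel walk. Replacing a subwalk $x,y,z$ by a subwalk $x,y',z$ also preserves $\sim$, because $x,x,y,z$ is parallel to $x,y',z,z$. These two operations collapse any closed subwalk of four steps:

$$x,y,z,y',x\ \sim\ x,y',z,y',x\ \sim\ x,y',y',y',x\ \sim\ x,y',x\ \sim\ x,x,x\ \sim\ x .$$

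Since vertices may be repeated, this covers backtracks and, by Lemma 2(1), boundaries of 2-cells. So $\gamma_0\simeq\gamma_1$ implies $\gamma_0\sim\gamma_1$.

Take walks $\gamma_0=W_0,\dots,W_L=\gamma_1$, each parallel to the next. Choose $N\ge\max(2,L)$ with $W_t(N)=v$ for all $t$, and put $g(s,t)=W_{\min(t,L)}(s)$. QED

The converse holds for cubes of any dimension. Call $h:D^{\mathbb P}\to V$ *continuous* if points that differ in one variable have near images.

**Lemma 4** *Let $h:D^{\mathbb P}\to V$ be continuous. Suppose there are points $c_{00},c_{01},c_{10},c_{11}$ with*

$$h([c_{00},c_{01}])=\{u\},\qquad h([c_{10},c_{11}])=\{v\},\qquad h([c_{0j},c_{1j}])\subseteq\gamma_j\quad(j=0,1).$$

*Then $M$ halts.*

**Proof:** A *route* is a sequence of points in which each step changes one variable. Its image under $h$ is a walk. Two consecutive steps on different variables can be exchanged, and two consecutive steps on the same variable can be merged or cancelled. In each case the old and new pieces together form a closed route of at most four steps. By Lemma 2(2), the homotopy class of the image does not change.

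These operations turn any route into the one that changes each variable at most once, in a fixed order. So routes with the same endpoints have homotopic images.

Go from $c_{00}$ to $c_{10}$ within $[c_{00},c_{10}]$, and on to $c_{11}$ within $[c_{10},c_{11}]$. The image is a walk from $u$ to $v$ on the vertices of the induced path $\gamma_0$, so it is homotopic to $\gamma_0$. The corresponding route through $c_{01}$ has an image homotopic to $\gamma_1$. Hence $\gamma_0\simeq\gamma_1$. QED

## 4. Undecidability

### 4.1 Menus

A family of menus does not say which subcube produced a menu, or how large that subcube was. Nor does it say whether two occurrences of an outcome come from the same point. The main task is to extract the four corners of Lemma 4 from so little information. We do this with labels that force certain points of a smallest realisation to be unique.

Fix $d\ge2$, and let $\Sigma=D\cup\{*\}$. Let $O_M$ be the set of tuples

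$$o=(\alpha,\beta,r,w)\in\Sigma\times\Sigma\times\mathbb Z_{d+1}\times V$$

that satisfy

$$\alpha=0\Rightarrow w=u,\qquad\alpha=1\Rightarrow w=v,\qquad\beta=0\Rightarrow w\in\gamma_0,\qquad\beta=1\Rightarrow w\in\gamma_1. \tag{1}$$

We call $\lambda(o)=(\alpha,\beta)$ the *label* of $o$, and $w$ its *vertex*. Given a game form into $O_M$, the label and vertex of a point are those of its outcome.

**Definition 2** A set $A\subseteq\Sigma$ is *regular* if $|A\cap D|\le1$ or $A=\Sigma$. A non-empty set $S\subseteq O_M$ is *permitted* if:

- (P1) $\lambda(S)=A\times A'$ for some regular $A$ and $A'$; and
- (P2) if $|S|\le d$, then the vertices of any two members of $S$ are near.

The set $S$ is *full* if $\lambda(S)=\Sigma\times\Sigma$. A *witness for $M$* is a game form $f:D^{\mathbb P}\to O_M$ all of whose menus are permitted, and at least one of whose menus is full.

**Lemma 5** *If $M$ halts, then $M$ has a witness.*

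**Proof:** Take $N$ and $g$ from Lemma 3. For $x\in D^N$, let $|x|$ be the number of non-zero entries. Let $\sigma(x)=i$ if all entries equal $i$, and $\sigma(x)=*$ if the entries are not all equal. Define $f$ on $D^N\times D^N$ by

$$f(x,y)=\Big(\sigma(x),\ \sigma(y),\ \sum_l(x_l+y_l)\bmod(d+1),\ g(|x|,|y|)\Big).$$

The boundary values of $g$ ensure (1). Since $N\ge2$, the map $\sigma$ is onto, so the range of $f$ is a full menu.

Every subcube is a product $Q\times Q'$ of subcubes of $D^N$, and its set of labels is $\sigma(Q)\times\sigma(Q')$. A subcube of $D^N$ that contains two different constant tuples is all of $D^N$. So $\sigma(Q)$ and $\sigma(Q')$ are regular, which gives (P1).

If a subcube has at least two free variables, the sum of the entries takes at least $2d-1\ge d+1$ consecutive values on it. Its menu then has more than $d$ members. If it has at most one free variable, $(|x|,|y|)$ takes either one value or two adjacent values on it. This gives (P2). QED

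**Lemma 6** *If $M$ has a witness, then $M$ halts.*

**Proof:** Restrict the witness to a minimal subcube with a full menu. The restriction is again a witness. So we may assume that no proper subcube has a full menu.

*Step 1: for all $i,j\in D$, exactly one point has label $(i,j)$.*

Such a point exists because the range is full. Suppose that $\theta$ and $\eta$ have labels in $D\times D$ that differ in both components. By (P1), the menu of $[\theta,\eta]$ is full. Hence $\theta$ and $\eta$ differ in every variable.

Now choose points $\eta_1,\dots,\eta_{d-1}$, where $\eta_t$ has label $(i+t,j+t)$, with addition modulo $d$. In each variable they take $d-1$ different values. A point with label $(i,j)$ must avoid all of these values, and only one value remains. So that point is unique. Call it $c_{ij}$.

*Step 2: every point of $Q=[c_{0j},c_{1j}]$ has a label with second component $j$.*

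By (P1), the set of labels on $Q$ is $\Sigma\times A'$ for some $A'$ containing $j$. By Step 1, $Q$ therefore contains $c_{ij}$ for every $i\in D$.

Let $\theta\in Q$ have a label with first component $i\in D$, and let $i'\in D\setminus\{i\}$. By (P1), the labels $(0,j)$ and $(1,j)$ occur on $[\theta,c_{i'j}]$. This subcube of $Q$ thus contains $c_{0j}$ and $c_{1j}$, and so equals $Q$. In other words,

$$\theta\text{ and }c_{i'j}\text{ differ in every free variable of }Q. \tag{2}$$

Applying (2) with $\theta=c_{ij}$ shows that $c_{0j},\dots,c_{d-1,j}$ take all $d$ values in each free variable of $Q$. Now let $\beta\in A'$, and let $\theta\in Q$ have label $(0,\beta)$. By (2), in each free variable $\theta$ avoids the values of $c_{1j},\dots,c_{d-1,j}$. So $\theta=c_{0j}$, and $\beta=j$. Hence $A'=\{j\}$.

Steps 1 and 2 use only (P1) and fullness, which treat the two components alike. So, in the same way, every point of $[c_{i0},c_{i1}]$ has a label with first component $i$.

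*Step 3: $M$ halts.*

Let $h$ send each point to its vertex. Two points that differ in one variable span a subcube of $d$ points, so $h$ is continuous by (P2). By Step 2 and (1), the points $c_{00},c_{01},c_{10},c_{11}$ satisfy the hypotheses of Lemma 4. QED

We can now prove the main result.

**Theorem 1** *For every fixed $d\ge2$, the set of $d$-realisable families is recursively enumerable and undecidable.*

**Proof:** To enumerate the set, enumerate all game forms. Given $M$, we can list the finitely many families that consist of permitted subsets of $O_M$ and have a full member. By Lemmas 5 and 6, $M$ halts iff one of them is $d$-realisable. QED

For $d=2$, the witness in Lemma 5 depends only on the number of true variables in each of two groups. So the problem remains undecidable for every class of Boolean game forms that includes these two-chamber voting rules.

### 4.2 The Number of Variables

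Let $\kappa_d(m)$ be the least $k$ such that every $d$-realisable family on at most $m$ outcomes can be realised with at most $k$ variables. It is finite, since up to renaming there are finitely many such families.

**Corollary 1** *For every $d\ge2$ and every computable function $c$, we have $\kappa_d(m)>c(m)$ for all sufficiently large $m$.*

**Proof:** We use two-symbol machines. Let $R(s)$ be the longest running time of a halting machine with $s$ states. Radó (1962) proved that $R$ eventually exceeds every computable function.

Let $\mu(s)$ be a strictly increasing computable bound on $|O_M|$ for machines with $s$ states. Let $b(s,k)$ be the longest running time of an $s$-state machine that has a witness with at most $k$ variables, or 0 if there is none. By Lemma 6, $b$ is computable. Being a witness depends only on the family of menus, so Lemma 5 gives $R(s)\le b(s,\kappa_d(\mu(s)))$.

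We may assume that $c$ is non-decreasing. Suppose that $\kappa_d(m)\le c(m)$ for infinitely many $m$. Choosing $s$ with $\mu(s)\le m<\mu(s+1)$, we obtain $R(s)\le b(s,c(\mu(s+1)))$ for infinitely many $s$. This contradicts Radó's theorem. QED

### 4.3 Schemes

A *scheme* is written like a DCL-PC formula, with *goal letters* in place of variables. An *instance* is obtained by choosing a finite set $\mathbb P$ and replacing each letter by an objective formula over $\mathbb P$. It is interpreted in the models on $\mathbb A$ and $\mathbb P$. A *control statement* is a Boolean combination of schemes $\mathit{controls}(2,\chi)$, where each $\chi$ is a Boolean combination of goal letters.

**Theorem 2** *For every fixed number $n\ge2$ of agents, the following problems are many-one complete for the recursively enumerable sets.*

1. *Given control statements $\Phi$ and $\Psi$, is some instance of*
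$$\mathit{CONTROLS}(1,\Phi)\wedge\neg\mathit{CONTROLS}(1,\Psi)$$
*true in a model in which agent 1 owns all the variables?*
2. *Given a program-free scheme of modal depth one, does it have a valid instance?*

**Proof:** Both problems are recursively enumerable, since each instance has finitely many models. For hardness, let $d=2$.

Take enough goal letters to map their truth assignments onto $O_M$, and let $\chi_o$ describe the assignments that are mapped to $o$. Each instance determines a Boolean game form into $O_M$, and every such game form arises in this way. For $|S|\ge2$, the control statement

$$\mathit{menu}_S\;\hat=\;\bigwedge_{o\in S}\mathit{controls}(2,\chi_o)\wedge\bigwedge_{o\notin S}\neg\mathit{controls}(2,\chi_o)$$

holds iff the menu of agent 2 is $S$. Singletons are permitted and are not full. So disjunctions of these statements give us $\mathit{Full}$, saying that his menu is full, and $\mathit{Bad}$, saying that it is not permitted.

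For item 1, take $\Phi=\mathit{Full}$ and $\Psi=\mathit{Bad}$. Agent 1 can make both false by keeping all her variables. By Lemma 1, the displayed formula therefore holds iff the game form is a witness.

For item 2, take

$$\neg\mathit{Bad}\ \wedge\bigwedge_{\ell\in\Sigma\times\Sigma}\Diamond_{\mathbb A}\bigvee_{\lambda(o)=\ell}\chi_o .$$

By Lemma 1, an instance is valid iff all menus are permitted and the range is full, that is, iff the game form is a witness.

In both cases Lemmas 5 and 6 complete the reduction. QED

The scheme in item 2 contains no program. Transfer enters because a valid formula must hold under every allocation.

## 5. Effectivity Functions

Menus describe exactly what an agent can do. Pauly's theorem concerns a coarser notion: the sets of outcomes that a coalition can force.

Let $f:\{0,1\}^{\mathbb P}\to O$. For $T\subseteq\mathbb P$, let $e_f(T)$ consist of those $S\subseteq O$ for which some assignment to $T$ guarantees an outcome in $S$. The *effectivity function* of an allocation $\xi$ is the map $C\mapsto e_f(\mathbb P_C)$. It records the abilities expressed by formulas $\Diamond_C\Box_{\mathbb A\setminus C}\varphi$. Let $\mathsf{Eff}_n(f)$ be the set of effectivity functions of all allocations to $n$ agents. These are the distributions of power that can be reached by transferring control.

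**Theorem 3** *Fix $n\ge3$. It is undecidable, given a finite set $O$ and a set $\mathcal E$ of maps $2^{\mathbb A}\to2^{2^O}$, whether $\mathcal E=\mathsf{Eff}_n(f)$ for some Boolean game form $f$ into $O$.*

**Proof:** Given $M$, let $O=\{0,1\}\times V$. Call the second component of an outcome its vertex, and write $\widehat U=\{0,1\}\times U$ for $U\subseteq V$. Say that agent 2 is *dispensable* in $E$ if $E(\mathbb A\setminus\{2\})$ contains a singleton. Call $\mathcal E$ *good* if the following hold.

- (E1) If agent 2 is dispensable in $E\in\mathcal E$, then $E(\{1,2\})=E(\{1\})$.
- (E2) If agent 2 is not dispensable in $E\in\mathcal E$, and $\{o,o'\}\in E(\mathbb A\setminus\{2\})$, then the vertices of $o$ and $o'$ are near.
- (E3) Some $E\in\mathcal E$ has $\widehat{\{u\}},\widehat{\{v\}}\in E(\{1\})$ and $\widehat{\gamma_0},\widehat{\gamma_1}\in E(\{2\})$.

We can list the finitely many good sets. So it suffices to show that $M$ halts iff $\mathsf{Eff}_n(f)$ is good for some $f$.

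Suppose that $M$ halts. With $N$ and $g$ from Lemma 3, put

$$f(x,y)=\big((|x|+|y|)\bmod2,\ g(|x|,|y|)\big)\qquad(x,y\in\{0,1\}^N).$$

Changing any one variable changes the outcome. So agent 2 is dispensable only if he owns nothing, and (E1) follows. In the situation of (E2), agent 2 owns a variable, and some subcube with a free variable has its image inside $\{o,o'\}$. Two adjacent points of that subcube have the outcomes $o$ and $o'$, so their vertices are near. For (E3), give $x$ to agent 1 and $y$ to agent 2, and consider the constant assignments.

Conversely, suppose that $\mathsf{Eff}_n(f)$ is good. Call a variable $p$ *slack* if there are two valuations that differ exactly in $p$ and have the same outcome.

Let $p\in T\subseteq\mathbb P$, with $p$ slack. Give $T\setminus\{p\}$ to agent 1, $p$ to agent 2, and all other variables to agent 3. Agent 2 is dispensable, so (E1) yields $e_f(T)=e_f(T\setminus\{p\})$.

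We may therefore remove the slack variables, one at a time, from the sets owned by agents 1 and 2 in (E3). This leaves disjoint sets $X$ and $Y$ without slack variables. There are assignments $x_0,x_1$ to $X$ that force the vertex to be $u$ and $v$ respectively. There are assignments $y_0,y_1$ to $Y$ that force it into $\gamma_0$ and $\gamma_1$ respectively.

Fix the variables outside $X\cup Y$ arbitrarily, and let $h:\{0,1\}^{X\cup Y}\to V$ give the vertex of the outcome. If agent 2 owns just one variable $p\in X\cup Y$, he is not dispensable. By (E2), points that differ only in $p$ then have near vertices. So $h$ is continuous, and Lemma 4 applies with $c_{ij}=(x_i,y_j)$. QED

## 6. Decidable Restrictions and Refinements

We return to menus. The modality $\langle\mathtt{give}_1^*\rangle\Diamond_1$ combines transfer, assignment and iteration, and Theorem 1 fixes the number of values. In this section we remove these four features one at a time. Throughout, $\mathcal F$ is a family and $O=\bigcup\mathcal F$.

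### 6.1 Assignment Without Transfer

Here agent 2 owns a fixed set $T$, and agent 1 can only set the other variables.

**Proposition 1** *Every family equals $\{f(Q(\theta,T)):\theta\in\{0,1\}^{\mathbb P}\}$ for some Boolean game form $f$ and some $T$.*

**Proof:** Let the variables outside $T$ select a member $S$ of $\mathcal F$, and let those in $T$ select an element of $S$. QED

### 6.2 Transfer Without Assignment

Here agent 1 may give variables away, but may not change the valuation. Call an element of $S\in\mathcal F$ *new in $S$* if it lies in no member of $\mathcal F$ properly contained in $S$.

**Proposition 2** *A family $\mathcal F$ equals $\{f(Q(\theta,T)):T\subseteq\mathbb P\}$ for some Boolean game form $f$ and some $\theta$ iff it has a least and a greatest member under inclusion, and each member has at most one new element.*

**Proof:** For necessity, $T=\emptyset$ and $T=\mathbb P$ give the least and greatest members. Given $S$, take a minimal $T$ with $f(Q(\theta,T))=S$. All but one of the points of $Q(\theta,T)$ lie in some $Q(\theta,T\setminus\{p\})$ with $p\in T$. The images of these subcubes are members properly contained in $S$.

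For sufficiency, take $\theta=\mathbf 0$, and call the sets $f(Q(\mathbf 0,T))$ the *based menus* of $f$. Every element of the least member is new, so that member is a singleton $\{o_0\}$. By induction on $|S|$, we construct for each $S\in\mathcal F$ a game form $f_S$ whose based menus are exactly the members of $\mathcal F$ contained in $S$. Necessarily $f_S(\mathbf 0)=o_0$.

For $S=\{o_0\}$, take a constant map. Otherwise, let $S_1,\dots,S_r$ be the members properly contained in $S$. Put the forms $f_{S_j}$ on disjoint blocks of variables, and add to each block a variable on which $f_{S_j}$ does not depend. Then every value of $f_{S_j}$ is taken at a point other than $\mathbf 1$, and every based menu is obtained from a proper subset of the block. Let $o_S$ be the new element of $S$, or $o_0$ if there is none. Define

$$f_S(x_1,\dots,x_r)=\begin{cases}o_S&\text{if all blocks equal }\mathbf 1,\\ f_{S_j}(x_j)&\text{if }x_j\text{ is the only block different from }\mathbf 1,\\ o_0&\text{otherwise.}\end{cases}$$

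If $T$ omits variables from two or more blocks, the based menu is $\{o_0\}$. If it omits variables from block $j$ only, we get the corresponding based menu of $f_{S_j}$, and all of these occur. If it omits nothing, we get $S_1\cup\dots\cup S_r\cup\{o_S\}=S$.

The form for the greatest member is the one required. QED

### 6.3 Boundedly Many Transfers

Now replace $\mathtt{give}_1^*$ by at most $t$ executions of $\mathtt{give}_1$, where $t\ge1$. Let $\mathsf{Men}_t(f)$ be the set of images of subcubes with at most $t$ free variables.

**Proposition 3** *A family $\mathcal F$ equals $\mathsf{Men}_t(f)$ for some Boolean game form $f$ iff:*

1. *the two-element members of $\mathcal F$ form a connected graph on $O$; and*
2. *every $S\in\mathcal F$ is the range of some $g_S:\{0,1\}^t\to O$ with $\mathsf{Men}(g_S)\subseteq\mathcal F$.*

*In particular, this is decidable given $\mathcal F$ and $t$.*

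**Proof:** Condition 1 is necessary because the cube is connected. For condition 2, restrict $f$ to a subcube with image $S$ and at most $t$ free variables, and add idle variables if needed.

Now assume both conditions. By condition 2, all singletons of $O$ belong to $\mathcal F$. Call $g,g':\{0,1\}^t\to O$ *linked* if $g(Q)$, $g'(Q)$ and $g(Q)\cup g'(Q)$ belong to $\mathcal F$ for every subcube $Q$.

Suppose that $\mathsf{Men}(g)\subseteq\mathcal F$, and that $g'$ results from replacing argument $j$ of $g$ by 0. Then $g'(Q)=g(Q')$, where $Q'$ results from setting coordinate $j$ of $Q$ to 0. Since $Q\cup Q'$ is a subcube, $g$ and $g'$ are linked. So a chain of links joins each $g_S$ to a constant map. By condition 1, chains of links join all constant maps to one another.

Hence there is a sequence $g_0,\dots,g_L$ that includes every $g_S$, and in which consecutive maps are linked. Put

$$f(x,z)=g_{\lfloor|z|/t\rfloor}(x)\qquad(x\in\{0,1\}^t,\ z\in\{0,1\}^{tL}).$$

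On a subcube with at most $t$ free variables, the index $\lfloor|z|/t\rfloor$ takes one value or two consecutive values. So the image belongs to $\mathcal F$. Every $S\in\mathcal F$ is obtained by fixing a suitable $z$ and leaving $x$ free. QED

Van der Hoek et al. (2010, Corollary 1) show that iteration can be replaced by a finite unfolding once the agents and variables are fixed. Theorem 1 and Proposition 3 show that, for the representation problem, no unfolding of length computable from $\mathcal F$ can take its place.

### 6.4 Domains of Unrestricted Size

**Proposition 4** *A family is $d$-realisable for some $d$ iff it contains $O$ and all singletons of $O$. Two variables then suffice.*

**Proof:** The whole cube and its single points show necessity. For sufficiency, let $d=\max(2,|\mathcal F|)$, so that $d\ge|O|$. Fill a $d\times d$ matrix so that the sets of entries of its rows are exactly the members of $\mathcal F$. Every outcome has a constant row, so every column has image $O$. The subcubes of $D^2$ are the cells, the rows, the columns and the whole matrix. QED

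## 7. Related Work

The representation theorems closest to our question concern a single distribution of power. Pauly (2002) treats effectivity functions, and Goranko, Jamroga, and Turrini (2013) correct his theorem for infinite sets of outcomes. Bonzon, Lagasquie-Schiex, and Lang (2012) characterise the effectivity functions of Boolean games, where the allocation is fixed. Van Benthem et al. (2017, Theorem 4) characterise the *basic powers* of two players. In a two-agent model, the menus of agent 2 under a fixed allocation are the basic powers of agent 1. Chen, Ju, and Ågotnes (2026a, 2026b) extend this line to general concurrent game frames. In social choice theory, menus are known as option sets (Barberà & Peleg, 1990). We know of no earlier result on the powers that one game form produces under all allocations of its variables.

A familiar source of undecidability in logics of control is the presence of three independent dimensions (Maddux, 1980), the two-dimensional case being decidable (Segerberg, 1973). Theorems 1 and 2 need only two agents. The second problem in Theorem 2 is a unification problem, with substitutions restricted to objective formulas. Wolter and Zakharyaschev (2008) proved unification undecidable for K and K4 with the universal modality, by encoding Minsky machines in nested modalities. Our schemes have no nesting.

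The idea of encoding the word problem as the contractibility of a loop in a finite specification comes from distributed computing. Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) used it to show that the solvability of decision tasks is undecidable. There, the specification says which outputs go with which inputs, so the boundary of the disc is given. A family of menus says nothing about inputs. What is new here is the recovery of the boundary in Lemma 6, and the recovery of continuity from forcing powers in Theorem 3.

## 8. Conclusions

The characterisation of second-order control in DCL-PC is relative to a set of variables, and we have shown that this dependence cannot be removed effectively. Whether a family of menus can occur is undecidable for two agents and any fixed number of values, at least two, per variable. When a family can occur, the smallest system that produces it may be uncomputably large. For three or more agents, the sets of effectivity functions that transfer generates from Boolean game forms are undecidable too.

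Two questions remain open. The proof of Theorem 3 needs a third agent to hold the variables that are not being tested, and we do not know whether the theorem holds for two agents. Also, our witnesses use a counter modulo $d+1$, and it would be interesting to know what happens when all goals must be monotone in the variables.
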